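# Online SGD with a narrow first layer cannot tell data from a moment-matched isotropic clone for polynomially many steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on a data set and a network trained on a statistical "clone" of it often share a learning curve for a while, and more faithful clones keep up for longer. Existing lower bounds for unmodified SGD support this *distributional simplicity bias* in models with planted directions. Here we bound the lifetime of a clone without assuming any planted structure. The clone keeps the label, any chosen part of the input and the norm of the remaining $d$ coordinates, and it randomises their direction. The network has a narrow, fully connected first layer with rotation-invariant initialisation, and is arbitrary above it. It is trained by one-pass SGD with batch size one, bounded step size and no added noise. We prove that, for every data distribution, the squared total variation distance between the two training runs after $n$ steps is at most of order $nd\chi^2$ plus an explicit remainder. Here $\chi^2$ is the divergence between data and clone in a random projection. For fixed width and sub-Gaussian data with a mild density bound, a clone that matches the conditional moments of order below $k$ therefore lasts for $d^{k/2-1}$ steps, up to logarithms. If the density is bounded, it lasts for $d^{k-1}$ steps. The second exponent is optimal for every $k\ge3$, and the first for $k=4$. Our examples also show that statistics need not be learnt in order of degree.

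## 1 Introduction

Refinetti, Ingrosso and Goldt (2023) trained the same network on CIFAR10 and on a hierarchy of approximations to it, which they called clones. They evaluated every run on the real test set. The learning curves coincided at first and then separated one at a time, the crudest clone first. They conjectured a distributional simplicity bias: stochastic gradient descent (SGD) draws on input statistics of increasing order as training proceeds.

This experiment raises a quantitative question. **How many steps does a clone last, and which property of the data sets that number?** The source paper gives a perturbative analysis of a perceptron. Later theory obtains polynomial time scales in models where the higher-order statistics lie along planted directions, by following the overlap of the weights with those directions. A general distribution has no such directions, so there is no overlap to follow.

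Here we give a bound that applies to any data distribution. It concerns clones that are isotropic outside a retained part of the input, and networks with a narrow first layer trained by online SGD under a step-size condition. Theorem 1 says that $n$ steps of training separate data from clone no better than about $nd$ random projections would. The comparison is in total variation. It covers all pre-activations, all losses, the parameters of the upper layers and the final weights. It holds while the network is learning features in the retained part, and needs no stability or smoothness assumption on those dynamics.

Suppose that the width is fixed and that the data is sub-Gaussian with a mild density bound. Let $T_j$ be the traceless part of the $j$-th moment tensor of the randomised coordinates, given what the clone keeps. Up to logarithms, the term of order $j$ in our bound stays small for

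$$
d^{\,j-1}\big/\,\mathbb E\|T_j\|_F^2
$$

steps. Since $\|T_j\|_F^2=O(d^{j/2})$ for such data, matching more moments gives a polynomially longer guarantee.

We state the general theorem in Section 2 and derive the hierarchy of lifetimes in Section 3, where we also show when it is sharp. Section 4 discusses the assumptions. The appendices contain all proofs.

### 1.1 Further related work

**Planted directions.** Ben Arous, Gheissari and Jagannath (2021) identified the time scale $d^{k-1}$ for spherical online SGD with one planted direction. Bardone and Goldt (2024) and Ricci, Bardone and Goldt (2025) studied such time scales for non-Gaussian inputs. Joshi et al. (2025) analysed single-index models with spherical harmonics and showed that the norm of the input plays a separate role. We adopt both ideas.

The closest work is that of Barzilai and Shamir (2026). They treat unmodified SGD on networks with a linear first layer and show, under a condition on the gradient covariance, that the weights stay misaligned with the subspace of a multi-index target. Their bounds use the population gradient, and can be stronger than ours for a particular loss. Ours need no target subspace, hold for all losses at once, and compare two entire training runs.

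**Gaussian universality.** Gheissari and Jagannath (2025) compare online SGD on mixtures of product measures and on Gaussian mixtures, for up to a small multiple of $d\log d$ steps. Their clones match only two moments, while ours also keep the norm. We allow dependent coordinates and polynomial time scales.

**Moment matching.** Statistical query bounds based on matching moments (Diakonikolas, Kane and Stewart, 2017) and on symmetry (Abbe and Boix-Adserà, 2022) apply to gradients perturbed by adversarial or added noise. They do not apply to SGD in general (Abbe and Sandon, 2020). Belrose et al. (2024) give further experimental evidence for the bias.

## 2 A model of training on clones

**Data set.** An example is a pair $(z,x)$ with $x\in\mathbb R^d\setminus\{0\}$. The variable $z$ contains the label, any further input coordinates that we wish to retain, and the norm $|x|$. Its dimension and its law are arbitrary. Let $\omega=x/|x|$, let $P_z$ be the law of $\omega$ given $z$, and let $\sigma$ be the uniform law on the sphere $S^{d-1}$. The *clone* keeps $z$ and redraws $\omega$ from $\sigma$. If $|x|^2$ is chi-squared with $d$ degrees of freedom and independent of the rest of $z$, the clone replaces $x$ by a standard Gaussian vector.

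**Network.** The first-layer weights that act on $x$ form a matrix $W\in\mathbb R^{d\times m}$. All other parameters, including the optimiser's memory and any random seed, are collected in $\theta$. Given $\theta_0$, the matrix $W_0$ has full rank and a law invariant under rotations of $\mathbb R^d$. Gaussian initialisation is an example.

At step $t$ the learner receives a fresh example $(z_t,x_t)$. From $(t,\theta_t,W_t^\top W_t,z_t,W_t^\top x_t)$ it computes, by any measurable rule, the new parameters $\theta_{t+1}$, a vector $g_t\in\mathbb R^m$ and an invertible $m\times m$ matrix $B_t$. It then sets

$$
W_{t+1}=(W_t-x_tg_t^\top)B_t. \tag{1}
$$

Plain SGD has $B_t=I$, and $g_t$ is the learning rate times the gradient of the loss in the pre-activations. The matrix $B_t$ allows weight decay and normalisation. Depth, activations, loss and learning-rate schedule are unrestricted. The upper layers may be wide or pre-trained.

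**Step size.** We assume that, for some $K\ge1$,

$$
|x_t|^2\,g_t^\top(W_t^\top W_t)^{-1}g_t\le K^2/d. \tag{2}
$$

This holds with $K=O(1)$ if $|x|^2=O(d)$, the singular values of $W_t$ are bounded below, the loss gradient is bounded and the learning rate is $O(1/d)$. It only has to be checked on the clone. If it fails there with probability $\pi$, the total variation bound below increases by at most $\pi$. Appendix A.2 proves this and gives a second criterion for (2).

**Notation.** Let $G_j$ be the Gegenbauer polynomial of degree $j$ for $S^{d-1}$, with $G_j(1)=1$. Draw $z$, and then draw $\omega,\omega'$ independently from $P_z$. For integers $M$ and $J$, put

$$
\varepsilon_j^2=\mathbb E\,G_j(\omega\cdot\omega'),\qquad b_j=\binom{M+j-1}{j},\qquad
\chi^2=\sum_{j\ge1}b_j\varepsilon_j^2,\qquad \tau^2=\sum_{j>J}b_j\varepsilon_j^2 .
$$

By Lemma 4 below, $\chi^2$ is the $\chi^2$-divergence between data and clone after projecting $\omega$ onto a random $M$-dimensional subspace, averaged over the subspace and over $z$. The remainder $\tau^2$ is its part of degree above $J$.

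The *record* of a run of $n$ steps consists of $(\theta_t,W_t^\top W_t)_{t\le n}$ and $(z_t,W_t^\top x_t)_{t<n}$.

### 2.1 Training gains at most a factor $d$ over random projections

**Theorem 1 (Lifetime of a clone).** *There are constants $c>0$ and $C_J$ with the following property. Let $J\ge1$ and $128\max(m,K^2)\le M\le d/2$, and put*

$$
\Delta^2=C_J\,n\left(K^{4J}d\chi^2+\tau+e^{-cM}\right).
$$

*Take any data distribution and any learner as above that satisfies (2). Train it for $n$ steps, once on the data and once on the clone.*

*(a) The two joint laws of the record and the final weights $W_n$ are within $\Delta$ in total variation.*

*(b) Fix a loss $\ell(\theta,z,W^\top x)\in[0,1]$. The runs can be coupled so that, with probability at least $1-\Delta$, they have the same record and their test losses, both evaluated on the real data, differ by at most $2d^{-1/2}$ at every time $t\le n$.*

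Part (b) is the collapse of learning curves, in the protocol of the original experiment. For comparison, a frozen random first layer accumulates relative entropy at most $n\chi^2$. Apart from the remainder, training the layer increases this bound by a factor of order $d$.

### 2.2 The noise of SGD pays for the change of distribution

Each step of (1) rotates the column space of $W$ towards the current example by a small angle $\phi$. On the clone, this space stays uniformly distributed and independent of the record.

To compare the two runs, we take the conditional probability of an event under the data and follow its mean square under the clone. Going one step back in time lowers the mean square by a conditional variance. Changing the distribution in that step costs a term of order $\chi$. Summing these costs would only give a lifetime of $1/\chi$.

The main idea is to write the cost as a covariance with an increment whose conditional mean nearly vanishes. The variance lost in the step then absorbs it, and only the variance of the increment remains. We find this increment by solving a Poisson equation with a source of size $\phi\sqrt d\,\chi$ and a spectral gap of size $\phi^2$. Its variance is

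$$
(\phi\sqrt d\,\chi)^2/\phi^2=d\chi^2 .
$$

The angle cancels, so the bound holds for every schedule allowed by (2).

Poisson correctors are classical (Kipnis and Varadhan, 1986). For diffusions, the use of dissipation to absorb a change of drift appears in Bogachev, Röckner and Shaposhnikov (2016). In our setting the only noise is the unknown data itself, and each step has rank one.

## 3 Learning distributions of increasing complexity

We say that the clone *matches below order $k$* if, for every $z$, the laws $P_z$ and $\sigma$ have the same moments of order less than $k$. We call the data *$\kappa$-regular* if, for every $z$, every unit vector $w$ and every $p\ge2$,

$$
\int|\omega\cdot w|^p\,dP_z\le(\kappa p/d)^{p/2}
\qquad\text{and}\qquad \frac{dP_z}{d\sigma}\le d^{\kappa d}.
$$

The density bound is mild. Any law satisfies it, for a suitable $\kappa$, after $\omega$ is moved uniformly within a cap of inverse polynomial radius. This perturbation preserves matching moments and sub-Gaussianity.

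Let $T_j(z)$ be the traceless part of the tensor $\mathbb E[(\sqrt d\,\omega)^{\otimes j}\mid z]$.

**Corollary 2.** *In the setting of Theorem 1, fix $K,\kappa,k,A$. Take $M=\lceil C_0(m+\log d)\rceil$ for a large constant $C_0$, and let $d$ be large. For a suitable $J$ and a constant $C$, the following bounds hold.*

*(a) If the data is $\kappa$-regular and $m$ is fixed, then*

$$
\Delta^2\le n(\log d)^C\Big(\sum_{j\le J}\frac{\mathbb E\|T_j\|_F^2}{d^{\,j-1}}+d^{-A}\Big).
$$

*(b) If the data is $\kappa$-regular, the clone matches below order $k$ and $M\le\sqrt d$, then*

$$
\Delta^2\le C\,nM^k\,d^{\,1-k/2}.
$$

*(c) If $\int(dP_z/d\sigma)^2d\sigma\le\kappa$ for every $z$, the clone matches below order $k$ and $M\le d/2$, then*

$$
\Delta^2\le C\,nM^k\,d^{\,1-k}.
$$

Part (b) places no restriction on the rank or the form of the higher cumulants. Parts (b) and (c) also allow the width to grow polynomially with $d$.

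**A hierarchy of clones.** Let $V_1\subset V_2\subset\cdots$ be subspaces of the input space, each with codimension of order $d$. Let the $i$-th clone retain the label, the projection onto $V_i$ and the norm of the rest. Suppose that the data is regular for each of these splittings, and that the $i$-th clone matches below order $k_i$. At fixed width and under (2), it then reproduces the learning curve for $d^{k_i/2-1}$ steps, up to logarithms. This is true whatever the network learns inside $V_i$ in the meantime.

### 3.1 The limits of a clone

Perceptrons already attain these time scales. Let $z=y$ be a uniform sign and let $x=\sqrt d\,\omega$. Start from a uniform unit vector $u_0$ and run spherical SGD with activation $a(s)=\cos(s-k\pi/2)$:

$$
u_{t+1}=\frac{u_t+\eta Z_t}{|u_t+\eta Z_t|},\qquad
Z_t=y_t\,a'(u_t\cdot x_t)\big(x_t-(u_t\cdot x_t)u_t\big). \tag{3}
$$

For $\eta\le1/d$ this has the form (1) and satisfies (2) with $K=2$. Let $\Phi(u)=\mathbb E[y\,a(u\cdot x)]$ be the test correlation on the real data.

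**Theorem 3 (Sharpness).** *Consider the following two settings.*

*(a) Any fixed $k\ge3$, with $dP_y/d\sigma\le2$, $\eta=d^{-k/2}$ and $n=Cd^{k-1}$.*

*(b) $k=4$ and $d$ even, with regular data, $\eta=c_0/d$ and $n=Cd\log d$.*

*In each setting there are constants $c,c_0,C>0$ and, for all large $d$, a data distribution of the stated type whose clone matches below order $k$, with the following property. On the data, $\max_{t\le n}\Phi(u_t)\ge c$ with probability at least $c$. On the clone, $\max_{t\le n}|\Phi(u_t)|\to0$ in probability as $d\to\infty$.*

Thus Corollary 2(c) is sharp up to logarithms for every $k\ge3$, and Corollary 2(b) is sharp for $k=4$. Part (a) is a variant of known single-index results (Ben Arous et al., 2021; Joshi et al., 2025). Part (b) has no planted direction. One class trades variance between two halves of the input, by an amount that varies between examples.

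The two examples show that **degree alone does not determine the order of learning**. The fourth-order difference in (b) is learnt in $O(d\log d)$ steps. By Corollary 2(c), the third-order difference in (a) needs $d^2$ steps up to logarithms, for every learner of fixed width in our class.

## 4 Discussion

**Why the moments are conditional.** In the perceptron of Refinetti et al. (2023), the means and covariances steer the weight into a plane where the data is not Gaussian. Higher cumulants then act without any further search. Our clones retain such directions in $z$, and the theorem controls the time needed to use anything else. We also condition on the norm, because a learner can use it to lower the order of a statistic (Joshi et al., 2025). Matching moments unconditionally does not imply our hypothesis.

**Why the step size is restricted.** Without (2), a learner can overwrite a weight vector with one example and measure its cosine with the next. In the data of Theorem 3(b), two examples of the positive class give a rescaled cosine $\sqrt d\,\omega\cdot\omega'$ that converges to a non-Gaussian scale mixture. Two steps then suffice for a total variation distance of constant size.

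**Why the first layer is narrow.** If $m\ge d$, the upper layers see the whole input in a rotated basis. Since they may perform any computation, a bound of our type cannot be expected.

## 5 Concluding perspectives

We have proved a quantitative form of the distributional simplicity bias for online SGD with a narrow first layer and isotropic clones. The bound depends only on the law of the cosine between two examples that share the retained part $z$.

This is not the full conjecture. We do not treat mini-batches, multiple epochs, weight sharing, or clones with a general covariance in the randomised coordinates. We also do not know whether the exponent $k/2-1$ is optimal for $k\ne4$. Extending the corrector to several patches or examples per step would be a natural route towards the convolutional networks of the original experiment.

## A Details on the proof of Theorem 1

In this appendix, constants $C$ may depend on $J$ only. Tensors carry the Frobenius norm.

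### A.1 Harmonics and polynomials in high dimensions

We use standard facts about spherical harmonics (Dai and Xu, 2013). The space $\mathcal H_j$ of harmonics of degree $j$ is irreducible and has dimension $D_j\ge\binom{d+j-2}{j}$. The degree-$j$ component of a finite measure $\mu$, possibly signed or tensor-valued, is

$$
p_j(\omega)=D_j\int G_j(\omega\cdot\omega')\,\mu(d\omega').
$$

It satisfies $\|p_j\|_2^2=D_j\mathcal E_j(\mu)$, where

$$
\mathcal E_j(\mu)=\iint G_j(\omega\cdot\omega')\,\langle\mu(d\omega),\mu(d\omega')\rangle\ge0 .
$$

We also use the recurrence

$$
(2j+d-2)\,\rho\,G_j(\rho)=(j+d-2)\,G_{j+1}(\rho)+j\,G_{j-1}(\rho) \tag{A.1}
$$

and Laplace's formula $G_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,t)^j$, where $t$ is a coordinate of a uniform point of $S^{d-2}$. The latter gives

$$
|G_j(\rho)|\le\mathbb E\,\zeta^j,\qquad \zeta^2=1-(1-\rho^2)(1-t^2). \tag{A.2}
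$$

Put $\|\mu\|_*^2=\sum_{j\ge0}b_j\mathcal E_j(\mu)$. Then $\chi^2=\mathbb E_z\|P_z-\sigma\|_*^2$.

A *frame* is a $d\times m$ matrix $U$ with orthonormal columns, and $dU$ denotes the uniform law on frames. The law $\nu$ of $U^\top\omega$ under $dU$ does not depend on $\omega$.

For $h\in\mathbb R^m$ with $|h|<1$, let $\mu_h$ be the measure on pairs $(U,\omega)$ obtained by drawing $\omega$ from $\mu$ and then $U$ uniformly subject to $U^\top\omega=h$. Thus $dU\otimes\mu=\int\mu_h\,\nu(dh)$. Let $R_h\mu$ be the $U$-marginal of $\mu_h$. We have $R_h\sigma=dU$. For a polynomial $p$, the measure $R_h(p\sigma)$ has density

$$
\mathbb E_v\,p\big(Uh+\sqrt{1-|h|^2}\,v\big), \tag{A.3}
$$

where $v$ is a uniform unit vector orthogonal to the columns of $U$.

**Lemma 4.** *Let $r_0=\sqrt{M/(2d)}$.*

*(a) Let $P$ be a probability measure and $V$ a uniform frame with $M$ columns. The mean $\chi^2$-divergence between the laws of $V^\top\omega$ under $P$ and under $\sigma$ is $\|P-\sigma\|_*^2$.*

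*(b) If $|h|\le r_0$ and $\|\mu\|_*<\infty$, then $R_h\mu$ has a density, and $\|R_h\mu\|_2^2\le2\|\mu\|_*^2$.*

*(c) The tensor-valued measure $\omega\otimes\mu(d\omega)$ satisfies $\|\omega\otimes\mu\|_*^2\le2\|\mu\|_*^2$.*

*Proof.* (a) Let $\Pi_V$ be conditional expectation given $V^\top\omega$ under $\sigma$. It averages over the rotations that fix $V$, so it preserves each $\mathcal H_j$. Its range among polynomials of degree at most $j$ consists of the polynomials of degree at most $j$ in $V^\top\omega$. Hence its rank on $\mathcal H_j$ is $\binom{M+j}{j}-\binom{M+j-1}{j-1}=b_j$. Schur's lemma gives

$$
\mathbb E_V\|\Pi_Vp_j\|_2^2=\frac{b_j}{D_j}\|p_j\|_2^2=b_j\mathcal E_j(P).
$$

By Parseval's identity, the divergence for a given $V$ is $\sum_{j\ge1}\|\Pi_Vp_j\|_2^2$. This proves (a).

(b) First let $\mu=p\sigma$ with $p$ a polynomial. Define $\tilde R_{\tilde h}$ and $\tilde\nu$ as above, for frames with $M$ columns. The computation in (a) gives

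$$
\int\|\tilde R_{\tilde h}\mu\|_2^2\,\tilde\nu(d\tilde h)=\|\mu\|_*^2 .
$$

The integrand depends only on $|\tilde h|$. If $|\tilde h|\ge|h|$, we may therefore take the first $m$ coordinates of $\tilde h$ to be $h$. Then $R_h\mu$ is a marginal of $\tilde R_{\tilde h}\mu$, so its $L^2$ norm is no larger. Under $\tilde\nu$, the variable $|\tilde h|^2$ has mean $M/d$ and variance at most $2M/d^2$. By Chebyshev's inequality, $|\tilde h|\ge r_0$ with probability at least $1/2$. This proves the bound for polynomials.

For general $\mu$, it follows that $\sum_jR_h(p_j\sigma)$ converges in $L^2$ and obeys the same bound. The adjoint of $R_h$ commutes with rotations, so it maps each polynomial in $U$ into a finite sum of the spaces $\mathcal H_j$. Hence this series and $R_h\mu$ have the same integrals against polynomials, and they coincide. Tensor-valued measures are treated componentwise.

(c) Multiplying $\mu$ by $\omega$ multiplies the kernel $\sum_jb_jG_j(\rho)$ by $\rho=\omega\cdot\omega'$. By (A.1), the new coefficient of $G_j$ is at most

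$$
b_{j-1}+b_{j+1}\frac{j+1}{2j+d}=b_{j-1}+b_j\frac{M+j}{2j+d}\le2b_j,
$$

with $b_{-1}=0$. ∎

Let $\mathcal P_J$ be the space of polynomials of degree at most $J$ in the entries of $U$. Give the antisymmetric matrices the inner product for which $X_\alpha=e_ie_j^\top-e_je_i^\top$, $i<j$, is an orthonormal basis. Put

$$
L_\alpha F(U)=\partial_sF(e^{sX_\alpha}U)\big|_{s=0},
$$

and let $\nabla^lF$ be the tensor with entries $L_{\alpha_1}\cdots L_{\alpha_l}F$.

**Lemma 5.** *Let $F\in\mathcal P_J$.*

*(a) $\|\nabla^lF\|_4\le Cd^{l/2}\|F\|_2$ for $0\le l\le2J$.*

*(b) There are functions $c_l$ with $|c_l(\phi)|\le C|\phi|^l$ for $|\phi|\le1$ such that, for orthonormal $u,v$ and $X=vu^\top-uv^\top$,*

$$
F(e^{\phi X}U)=F(U)+\sum_{l=1}^{2J}c_l(\phi)\,\langle\nabla^lF(U),X^{\otimes l}\rangle .
$$

*Proof.* (a) Let $\mathcal L=\sum_\alpha L_\alpha^2$. On $(\mathbb R^d)^{\otimes j}$, Cauchy–Schwarz bounds the corresponding operator by $j^2(d-1)$. The representation $\mathcal P_J$ is a quotient of a sum of these spaces with $j\le J$, so $0\le-\mathcal L\le J^2d$ on $\mathcal P_J$. Each $L_\alpha$ preserves $\mathcal P_J$, and hence $\|\nabla^lF\|_2^2\le(J^2d)^l\|F\|_2^2$.

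The operator $\mathcal L$ is the Laplacian of $SO(d)$, whose Ricci curvature is at least $cd$. The Bakry–Émery criterion and hypercontractivity (Bakry, Gentil and Ledoux, 2014, Chapter 5) give $\|e^{t\mathcal L}F\|_4\le\|F\|_2$ for $t=C/d$. Apply this to $e^{-t\mathcal L}F$ to get $\|F\|_4\le C\|F\|_2$ on $\mathcal P_J$. Minkowski's inequality extends the bound to tensors.

(b) The function $s\mapsto F(e^{sX}U)$ is a trigonometric polynomial of degree at most $J$. Such polynomials are determined by their derivatives of orders $0,\dots,2J$ at zero. Let $c_l$ be the one with $c_l^{(i)}(0)=\delta_{il}$ for these orders. Then $c_0=1$, and $c_l$ vanishes to order $l$ at zero. ∎

### A.2 SGD as a walk on frames

Write $W_0=U_0S_0$ with $S_0=(W_0^\top W_0)^{1/2}$. The frame $U_0$ is uniform and independent of $(S_0,\theta_0)$. We maintain a factorisation $W_t=U_tS_t$, in which $S_t$ and $\theta_t$ are functions of the *history*

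$$
\mathfrak h_t=\big(S_0,\theta_0,(z_s,h_s)_{s<t}\big),\qquad h_s=U_s^\top\omega_s .
$$

Dropping the time index, we have

$$
W-xg^\top=(U+\gamma\,\omega e^\top)S,
$$

where $e$ is a unit vector and $\gamma e=-|x|S^{-\top}g$ with $\gamma\ge0$. By (2), $\gamma\le K/\sqrt d\le1/16$. Put $u=Ue$ and write $\omega=Uh+\sqrt{1-|h|^2}\,v$. The new column space is spanned by the frame

$$
U'=U+\big((\cos\phi-1)u+\sin\phi\,v\big)e^\top,\qquad
\tan\phi=\frac{\gamma\sqrt{1-|h|^2}}{1+\gamma\,h\cdot e}. \tag{A.4}
$$

In particular $0\le\phi\le2K/\sqrt d$. If $|h|=1$, we take $U'=U$. The quantities $e$, $\phi$, the new matrix $S$ and $h'=U'^\top\omega$ are all functions of $(\mathfrak h,z,h)$. Hence the record is a function of the history.

The map $(U,\omega)\mapsto U'$ commutes with rotations. By induction, **on the clone, $U_t$ is uniform and independent of $\mathfrak h_t$.**

**If (2) can fail.** Set $g_t=0$ whenever it would fail. The original and modified runs agree until the first failure, which is determined by the record. For any event, its probability on the clone therefore exceeds its probability on the data by at most $\Delta+\pi$.

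**A criterion for (2).** For plain SGD, completing a square gives

$$
W_{t+1}^\top W_{t+1}\succeq(1-2|h_t|^2)\,W_t^\top W_t+\tfrac12|x_t|^2g_tg_t^\top .
$$

On the clone, with high probability, $|h_t|^2\le1/(4L)$ for polynomially many steps, where $L$ is of order $d/(m+\log d)$. For $t\ge L$ this yields

$$
W_t^\top W_t\succeq\tfrac14\sum_{s=t-L}^{t-1}|x_s|^2g_sg_s^\top .
$$

So (2) holds with $K^2=4\Lambda d/L$ if $|x_t|^2g_tg_t^\top$ is at most $\Lambda$ times its average over the preceding $L$ steps. This criterion does not involve the overall learning rate.

### A.3 One step of training

Fix the history and $z$. Write $P=P_z$, and in this subsection let $\chi$ and $\tau$ be the values for this one measure. The functions $e(h)$ and $\phi(h)$ in (A.4) are arbitrary, subject to $0\le\phi\le2K/\sqrt d$.

**Proposition 6.** *Let $f(h,U')$ be measurable with values in $[0,2]$, and put $\bar f(U)=\int f(h,U')\,P(d\omega)$. Then*

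$$
\int\bar f^2\,dU\le\iint f(h,U)^2\,dU\,\nu(dh)+C\,\mathrm{err},\qquad
\mathrm{err}=K^{4J}d\chi^2+\tau+e^{-cM}.
$$

*Proof.* We may assume that $\chi<\infty$. Write $\mathbb E$ and $\mathbb E^0$ for expectations under $dU\otimes P$ and $dU\otimes\sigma$. Write $\mathbb E_h$ and $\mathbb E^0_h$ for expectations under $P_h$ and $\sigma_h$. The double integral in the statement is $\mathbb E^0f^2$, and

$$
\int\bar f^2\,dU=\mathbb Ef^2-\mathbb E(f-\bar f)^2. \tag{A.5}
$$

Call $h$ *good* if $|h|\le r_0/4$. Since $r_0/4\ge2\sqrt{m/d}$, concentration on the sphere bounds the $\nu$-probability of the other values by $2e^{-cM}$. For good $h$ we have $|h'-h|\le\phi\le r_0/4$, so $|h'|\le r_0/2\le1/4$.

By equivariance, if $(U,\omega)$ has law $\mu_h$, then $(U',\omega)$ has law $\mu_{h'}$. Therefore

$$
(\mathbb E_h-\mathbb E_h^0)f^2=\int f(h,\cdot)^2\,R_{h'}(P-\sigma). \tag{A.6}
$$

For good $h$, Lemma 4(b) bounds this by $6\chi$. If $d\chi\ge1$, then $\chi\le d\chi^2$, and the proposition follows from (A.5). From now on we assume that $d\chi<1$.

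**Step 1: the polynomial part.** Let $p=p_1+\dots+p_J$ be the sum of the harmonic components of $P$ of degrees $1$ to $J$, and put $q_h=R_h(p\sigma)$. For $|h|\le r_0$, Lemma 4(b) gives

$$
\|q_h\|_2\le\sqrt2\,\chi,\qquad\|R_h(P-\sigma)-q_h\|_2\le\sqrt2\,\tau. \tag{A.7}
$$

In (A.3), odd powers of $v$ average to zero. Even powers average to polynomials of half the degree in $I-UU^\top$. Hence $q_h\in\mathcal P_J$, and $q_h$ is a polynomial of degree at most $J$ in $h$.

Markov's inequality says that a polynomial of degree $J$, bounded by $1$ on an interval of length $r$, has derivative at most $2J^2/r$ there. We apply it along chords of the ball of radius $r_0$. For good $h$, this gives

$$
\|q_{h'}-q_h\|_2\le C\chi\phi/r_0\le C\phi\sqrt d\,\chi. \tag{A.8}
$$

**Step 2: the corrector.** Fix a good $h$, and suppose for now that $\phi>0$. Define

$$
\mathcal AF(U)=\mathbb E_h^0[F(U')\mid U].
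$$

Under $\sigma_h$, the pair $(U,v)$ is a uniform frame with $m+1$ columns, and (A.4) rotates it. So $\mathcal A$ is self-adjoint, and $\mathbb E_h^0[F(U)\mid U']=\mathcal AF(U')$. Averaging over $v$ as in Step 1 shows that $\mathcal A$ preserves $\mathcal P_J$.

The step leaves $U_-=U(I-ee^\top)$ unchanged. Given $U_-$, the operator $\mathcal A$ is the spherical mean at angle $\phi$ in the variable $u\in S^{d-m}$. Its eigenvalues on $\mathcal P_J$ are therefore among the values $\tilde G_l(\cos\phi)$, $l\le J$, of the Gegenbauer polynomials of that sphere. The value $l=0$ corresponds to functions of $U_-$. For $1\le l\le J$, (A.2) and Markov's inequality give

$$
1-\tilde G_l(\cos\phi)^2\ge\tfrac12\sin^2\phi,\qquad 0\le1-\tilde G_l(\cos\phi)\le J^2\phi^2 . \tag{A.9}
$$

Put $r=\mathcal Aq_{h'}-q_h$. By (A.7)–(A.9), $\|r\|_2\le C\phi\sqrt d\,\chi$. Moreover, $r$ is orthogonal to every function $\psi(U_-)$. Indeed,

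$$
q_h(U)=\mathbb E_h^0[p(\omega)\mid U],\qquad q_{h'}(U')=\mathbb E_h^0[p(\omega)\mid U'],
$$

and $U'_-=U_-$. So both terms of $r$ have inner product $\mathbb E_h^0[\psi(U_-)p(\omega)]$ with $\psi$. We can therefore solve

$$
(I-\mathcal A^2)F=r,\qquad F\in\mathcal P_J,\qquad\|F\|_2\le C\sqrt d\,\chi/\phi .
$$

We take the solution of minimal norm, which depends measurably on $h$. Define

$$
F_1=q_{h'}+\mathcal AF,\qquad \Xi=F_1(U')-F(U).
$$

If $\phi=0$, take $F=0$ and $\Xi=q_h(U)$. In both cases,

$$
\mathbb E_h^0[\Xi\mid U']=q_{h'}(U'),\qquad\mathbb E_h^0[\Xi\mid U]=q_h(U), \tag{A.10}
$$

$$
\mathbb E_h^0\,\Xi^2=\|q_{h'}\|_2^2+\langle F,r\rangle\le Cd\chi^2. \tag{A.11}
$$

**Step 3: from the clone to the data.** We claim that $\Xi$ has two expansions,

$$
\Xi=\sum_{i=0}^{2J}\langle\Gamma_i(U),\omega^{\otimes i}\rangle=\sum_{i=0}^{2J}\langle\Gamma'_i(U'),\omega^{\otimes i}\rangle,
\qquad \|\Gamma_i\|_4,\ \|\Gamma'_i\|_4\le CK^{2J}d\chi. \tag{A.12}
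$$

For $\phi=0$ this follows from Lemma 5(a). Otherwise $U'=e^{\phi X}U$ with $X=vu^\top-uv^\top$. Since $v=(\omega-Uh)/\sqrt{1-|h|^2}$, the matrix $X$ is an affine function of $\omega$ given $U$. Its constant part and the operator norm of its linear part are bounded by absolute constants. Lemma 5(b) gives

$$
\Xi=(F_1-F)(U)+\sum_{l=1}^{2J}c_l(\phi)\,\langle\nabla^lF_1(U),X^{\otimes l}\rangle .
$$

By (A.7) and (A.9), $\|F_1-F\|_2\le Cd\chi$ and $\|F_1\|_2\le C\sqrt d\,\chi/\phi$. By Lemma 5(a), the coefficient tensors of the $l$-th term have $L^4$ norm at most

$$
C\phi^l\,d^{l/2}\,\frac{\sqrt d\,\chi}{\phi}=C(\phi\sqrt d)^{l-1}d\chi\le CK^{2J}d\chi .
$$

This proves the first expansion.

For the second, let $u'=e^{\phi X}u$ and $v'=e^{\phi X}v$. Then $X=v'u'^\top-u'v'^\top$. Also $\omega=U'h'+t'v'$, where $t'$ depends only on $h$ and $|t'|=\sqrt{1-|h'|^2}\ge1/2$. So $X$ is an affine function of $\omega$ given $U'$, with the same bounds. Expanding $F(U)=F(e^{-\phi X}U')$ proves the claim.

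By Lemma 4(b,c), for $i\le4J$,

$$
\big\|R_h\big(\omega^{\otimes i}\otimes(P-\sigma)\big)\big\|_2\le C\chi,
$$

and the same holds with $h'$ in place of $h$. Combine this with (A.12) and Cauchy–Schwarz. For any measurable $\psi$ with $|\psi|\le4$,

$$
\big|(\mathbb E_h-\mathbb E_h^0)[\psi(U)\,\Xi]\big|+\big|(\mathbb E_h-\mathbb E_h^0)[\psi(U')\,\Xi]\big|\le CK^{2J}d\chi^2. \tag{A.13}
$$

The square $\Xi^2$ has coefficient tensors $\Gamma_i\otimes\Gamma_{i'}$, of $L^2$ norm at most $CK^{4J}d^2\chi^2$. Using (A.11) and $d\chi<1$, we obtain

$$
\mathbb E_h\,\Xi^2\le Cd\chi^2+CK^{4J}d^2\chi^3\le CK^{4J}d\chi^2. \tag{A.14}
$$

**Step 4: absorbing the cost.** Set $\Xi=0$ when $h$ is not good. Equations (A.6), (A.7), (A.10) and (A.13) give

$$
\mathbb Ef^2-\mathbb E^0f^2=\mathbb E[f^2\,\Xi]+O(\mathrm{err}).
$$

Applying (A.13), (A.10) and (A.7) at $U$ in place of $U'$ gives

$$
\mathbb E[\bar f^2\,\Xi]=(\mathbb E-\mathbb E^0)\big[\bar f^2\,\mathbf 1\{h\text{ good}\}\big]+O(\mathrm{err})=O(\mathrm{err}).
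$$

The last equality holds because $\mathbb E\bar f^2=\mathbb E^0\bar f^2$, and $h$ has law $\nu$ under both measures. Subtract these two identities and use $|f+\bar f|\le4$:

$$
\mathbb Ef^2-\mathbb E^0f^2=\mathbb E[(f^2-\bar f^2)\,\Xi]+O(\mathrm{err})
\le\mathbb E(f-\bar f)^2+4\,\mathbb E\,\Xi^2+O(\mathrm{err}).
$$

Together with (A.5) and (A.14), this proves the proposition. ∎

### A.4 Many steps of training

Let $\delta=C(K^{4J}d\chi^2+\tau+e^{-cM})$, with $\chi$ and $\tau$ as in Section 2 and $C\ge1$. By Jensen's inequality, $\delta$ bounds the average over $z$ of the error in Proposition 6. We may assume that $n\delta\le1$.

**Part (a).** Let $Y\in[0,1]$ be a function of $(\mathfrak h_n,U_n)$. Define $Y_t(\mathfrak h,U)$ as its expectation when training continues on the data from the state $(\mathfrak h,U)$ at time $t$. For $0<\lambda\le1$, put

$$
N_t=\mathbb E_{\rm clone}\big(1+\lambda Y_t(\mathfrak h_t,U_t)\big)^2 .
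$$

On the clone, $U_t$ is uniform and independent of the history. We apply Jensen's inequality in $z$, and then Proposition 6 with $f=1+\lambda Y_{t+1}$. This gives $N_t\le N_{t+1}+\delta$. The two runs have the same initial law, so

$$
1+2\lambda\,\mathbb E_{\rm data}Y\le N_0\le N_n+n\delta\le1+2\lambda\,\mathbb E_{\rm clone}Y+\lambda^2+n\delta .
$$

Taking $\lambda=\sqrt{n\delta}$ gives $\mathbb E_{\rm data}Y-\mathbb E_{\rm clone}Y\le\sqrt{n\delta}$. Since $Y$ is arbitrary, the total variation distance is at most $\sqrt{n\delta}$.

**Part (b).** The test loss evaluated on the clone depends only on $\theta_t$ and $W_t^\top W_t$, so it is a function of the record. Let $\mathcal B_t$ be the set of states at which it differs by more than $d^{-1/2}$ from the test loss evaluated on the data.

The difference is at most the total variation distance between the laws of $U_t^\top\omega$ under $P_z$ and $\sigma$, averaged over $z$. For uniform $U_t$, its mean square is at most $\chi^2$, by Lemma 4(a) and data processing. Hence $\mathcal B_t$ has probability at most $d\chi^2\le\delta$ on the clone.

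Now let $Y_t$ be the probability, on the data, of visiting some $\mathcal B_s$ with $t\le s\le n$. It equals $1$ on $\mathcal B_t$, and equals the conditional mean of $Y_{t+1}$ elsewhere. With $\lambda=1$, the previous argument gives $N_t\le N_{t+1}+\delta+3\delta$ and $N_n\le1+3\delta$. The probability of a visit is therefore at most $4n\delta$ on the data. On the clone it is at most $2n\delta$, by a union bound.

Couple the records optimally. If they agree and neither run visits any $\mathcal B_t$, the two test losses differ by at most $2d^{-1/2}$ throughout. The failure probability is at most $7\sqrt{n\delta}$. This proves Theorem 1 with $\Delta^2=49n\delta$. ∎

## B Details on the lifetimes in Corollary 2

We first show that, for regular data, $M\le\sqrt d$ and fixed $l\ge1$,

$$
\sum_{j\ge l}b_j\varepsilon_j^2\le C\,(M^2/d)^{l/2}. \tag{B.1}
$$

Use (A.2) with $\rho=\omega\cdot\omega'$. The number $b_j$ counts monomials of degree $j$ in $M$ variables. Hence $b_{l+i}\le b_lb_i$, $b_l\le M^l$ and $\sum_ib_i\zeta^i=(1-\zeta)^{-M}$. The left side of (B.1) is therefore at most

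$$
M^l\,\mathbb E\big[\zeta^l(1-\zeta)^{-M}\big].
$$

We have $\zeta\le|\rho|+|t|$, so $\sqrt d\,\zeta$ is sub-Gaussian and $\mathbb E\zeta^{2l}\le Cd^{-l}$. By Cauchy–Schwarz, it remains to show that $\mathbb E(1-\zeta)^{-2M}\le C$.

On $\{\zeta\le1/2\}$, the integrand is at most $e^{4\sqrt d\,\zeta}$, which has bounded mean. The event $\{\zeta>1/2\}$ has probability at most $Ce^{-cd}$. To control its contribution, note that

$$
(1-\zeta)^{-1}\le\frac{2}{(1-\rho^2)(1-t^2)} .
$$

A beta integral gives $\int(1-\rho^2)^{-d/4}d\sigma\le C$. Jensen's inequality and the density bound then yield

$$
\mathbb E(1-\rho^2)^{-4M}\le\big(Cd^{\kappa d}\big)^{16M/d}\le d^{CM}.
$$

The same bound holds for $t$. Thus $\mathbb E(1-\zeta)^{-4M}=e^{o(d)}$, and Cauchy–Schwarz shows that this event contributes $o(1)$. This proves (B.1).

We choose $C_0$ so that $M\ge128\max(m,K^2)$ and $e^{-cM}\le d^{-A-k}$.

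**Part (a).** The kernel $G_j(\omega\cdot\omega')$ equals the leading coefficient of $G_j$ times the inner product of the traceless parts of $\omega^{\otimes j}$ and $\omega'^{\otimes j}$. By (A.1), that coefficient is at most $2^j$. Hence

$$
\varepsilon_j^2\le(2/d)^j\,\mathbb E\|T_j\|_F^2 .
$$

For large $J$, (B.1) gives $d\tau^2+\tau\le d^{-A}$, and (a) follows. We also note that $\mathbb E\|T_j\|_F^2\le d^j\,\mathbb E\rho^j\le Cd^{j/2}$, as stated in the introduction.

**Part (b).** Matching below order $k$ means that $\varepsilon_j=0$ for $1\le j<k$. With $J=2k$, (B.1) bounds both $\chi^2$ and $\tau$ by $C(M^2/d)^{k/2}$.

**Part (c).** Here $\sum_jD_j\varepsilon_j^2\le\kappa$, and

$$
\frac{b_j}{D_j}\le\prod_{i<j}\frac{M+i}{d-1+i}.
$$

The product decreases with $j$. With $J=2k$, both $\chi^2$ and $\tau$ are therefore at most $C(M/d)^k$. ∎

## C Details on the perceptrons in Theorem 3

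We use a drift argument in the style of Ben Arous et al. (2021).

**Lemma 7.** *Let $(s_t)$ be an adapted process with $s_0\ge s_*>0$, and let $p\ge1$ and $0<\beta,s^*\le1$. Suppose that, whenever $s_*/2\le s_t\le s^*$, the next increment has conditional mean at least $\beta s_t^p$ and conditional variance at most $v$. Then, except with probability $C_pv/(\beta s_*^{p+1})$, the process reaches $[s^*,\infty)$ within $C_p/(\beta s_*^{p-1})$ steps if $p>1$, and within $C\log(2/s_*)/\beta$ steps if $p=1$.*

*Proof.* Start at a value $s\in[s_*,s^*)$. Stop on leaving $(s/2,\min(2s,s^*))$, or after $N=\lceil2^{p+1}/(\beta s^{p-1})\rceil$ steps. By Kolmogorov's inequality, the martingale part stays below $s/2$ in absolute value, except with probability $4Nv/s^2$.

On this event the process cannot exit from below. It cannot stay in the interval either, since the drift over $N$ steps would be at least $2s$. So it exits from above. Repeat from the exit point. The starting values at least double each time, and summing the durations and failure probabilities gives the claim. ∎

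In both examples, $|Z_t|^2\le d$, the projection of $Z_t$ on any unit vector has bounded conditional second moment, and $\mathbb E[Z_t\mid u_t]$ is the spherical gradient of $\Phi$. We take $s_*=R/\sqrt d$ for a large constant $R$.

Let $\varphi_d(r)=\mathbb E\cos(\sqrt r\,Y)$, where $Y$ is a coordinate of a uniform point on a sphere of growing dimension, scaled so that its variance tends to one. Its power series shows that $\varphi_d(r)\to e^{-r/2}$ with all derivatives, uniformly on bounded sets.

### C.1 A bounded perturbation of order $k$

Let $b\ge0$ be a nonzero smooth function supported in $[-1,1]$. Let $f_d$ be the density of $x_1$ under the clone, which is bounded below on $[-1,1]$. Given $y$, let $\omega$ have density $1+y\psi(x_1)$ with respect to $\sigma$, where

$$
\psi=c_1(-1)^k\,b^{(k)}/f_d
$$

and $c_1>0$ is small enough that $|\psi|\le1$. Given $x_1$, the $\sigma$-mean of a polynomial of degree below $k$ is a polynomial of degree below $k$ in $x_1$. Integration by parts then shows that the clone matches below order $k$.

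The correlation depends only on the first coordinate $s$ of $u$. Conditioning on $x_1=X$ and integrating by parts gives

$$
\Phi(s)=c_1\int b(X)\,\partial_X^k\Big[a(sX)\,\varphi_d\big((1-s^2)(1-X^2/d)\big)\Big]dX .
$$

We have $a^{(k)}=\cos$, and each $X$-derivative that falls on $\varphi_d$ contributes a factor $d^{-1/2}$. So

$$
\Phi(s)=\sum_{i=0}^ks^{k-i}d^{-i/2}\,\Phi_i(s),
$$

where the $\Phi_i$ are bounded in $C^1$ and $\Phi_0(0)\ge c$. For large $R$ and a small constant $s^*$, it follows that $\Phi'(s)\ge cs^{k-1}$ on $[s_*/2,s^*]$, and that $\Phi\ge c$ on $[s^*,2s^*]$.

The normalisation in (3) changes the increment of $s$ by at most $\eta^2d(|s|+\eta|Z_1|)$, where $Z_1$ is the first coordinate of $Z$. On $[s_*/2,s^*]$, the drift is therefore at least

$$
c\eta s^{k-1}-C\eta^2ds\ge c'\eta s^{k-1},
$$

because $\eta d=d^{1-k/2}\le(2s/R)^{k-2}$. The variance is at most $C(\eta^2+\eta^4d^2)\le C\eta^2$.

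Lemma 7 with $p=k-1$ gives an escape within $Cd^{k-1}$ steps, with failure probability at most $C/R^k$. The jumps are $o(1)$, so the process lands in $[s^*,2s^*]$. Finally, $s_0\ge s_*$ has probability bounded below by a positive constant.

### C.2 A fourth-order difference without a planted direction

Let $H=\operatorname{diag}(I_{d/2},-I_{d/2})$ and $\xi=\omega^\top H\omega$. For $y=-1$, let $\omega$ be uniform. For $y=1$, draw $\xi$ uniformly from $[-1/2,1/2]$. Then give the two halves of $\omega$ independent uniform directions and squared norms $(1\pm\xi)/2$.

This law is sub-Gaussian. Its density is at most $C^d$, since under $\sigma$ the density of $\xi$ is proportional to $(1-\xi^2)^{d/4-1}$. Odd moments vanish and $\mathbb E\,\omega\omega^\top=I/d$. So the data is regular and the clone matches below order four.

Put $s=u^\top Hu$. In either class,

$$
\mathbb E[\cos(t\,u\cdot x)\mid\xi]=\varphi_d\Big(\frac{t^2(1+\xi)(1+s)}2\Big)\,\varphi_d\Big(\frac{t^2(1-\xi)(1-s)}2\Big)\longrightarrow e^{-t^2(1+\xi s)/2}. \tag{C.1}
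$$

This expression is invariant under $(\xi,s)\mapsto(-\xi,-s)$. Since $a=\cos$, the correlation $\Phi$ is an even function of $s$. It converges in $C^2$ to

$$
\tfrac12e^{-1/2}\big(\mathbb E\,e^{-\xi s/2}-1\big),\qquad \xi\text{ uniform on }[-\tfrac12,\tfrac12].
$$

The limit has positive second derivative. Hence $\Phi'(s)\ge cs$ on $[0,1]$, and $\Phi\ge c$ for $s\ge1/2$.

The increment of $s$ is

$$
\frac{2\eta\,Z^\top Hu+\eta^2\big(Z^\top HZ-s|Z|^2\big)}{1+\eta^2|Z|^2}.
$$

Dropping the denominator changes its mean by $O(\eta^2)$, because $\eta d\le1$. The first term has mean $4\eta(1-s^2)\Phi'(s)$. For the second term,

$$
\mathbb E\,Z^\top HZ=d\,\mathbb E[\xi\sin^2(u\cdot x)]+O(1).
$$

By (C.1) with $t=2$, the expectation on the right is an odd function of $s$ with bounded derivative, so it is $O(|s|)$. On $[s_*/2,1/2]$, the drift is thus at least

$$
c\eta s-C\eta^2(ds+1)\ge c'\eta s
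$$

for $\eta=c_0/d$ with $c_0$ small. The variance is at most $C\eta^2$.

Lemma 7 with $p=1$ and $s^*=1/2$ gives an escape within $Cd\log d$ steps, with failure probability at most $C/R^2$. Since $\sqrt d\,s_0$ converges in law to $\mathcal N(0,2)$, the event $s_0\ge s_*$ again has probability bounded below.

### C.3 Training on the clone

In both examples, each $u_t$ is uniform when the perceptron is trained on the clone. Concentration on the sphere and a union bound give $\max_{t\le n}|s_t|\le C\sqrt{(\log d)/d}$ with probability tending to one. The function $\Phi$ is Lipschitz in $s$, and $\Phi(0)\to0$. Hence $\max_{t\le n}|\Phi(u_t)|\to0$ in probability, which completes the proof of Theorem 3. ∎
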